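# Tensor-based image fusion with inter-image variability: A short proof of noiseless recovery by CT-STAR

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous donnons une preuve courte du théorème de reconstruction exacte de Borsoi et al. pour l'algorithme de fusion CT-STAR. Ce théorème suppose des données sans bruit, des conditions de rang et l'indépendance linéaire conjointe des facteurs spatiaux dégradés de l'image et de la variabilité. La preuve n'identifie ni les facteurs ni le tenseur cœur. Elle montre que l'algorithme applique une matrice à chaque mode spatial de l'image hyperspectrale, et que ces matrices inversent la dégradation. Sans l'hypothèse d'indépendance, le même calcul fournit une condition nécessaire et suffisante de succès. Un exemple montre que cette hypothèse ne peut pas être réduite à une intersection triviale des sous-espaces engendrés.

**Abstract** – We give a short proof of the exact recovery theorem of Borsoi et al. for the fusion algorithm CT-STAR. The theorem assumes noiseless data, rank conditions, and joint linear independence of the degraded spatial factors of the image and of the variability. The proof identifies neither the factors nor the core tensor. It shows that the algorithm applies one matrix to each spatial mode of the hyperspectral image, and that these matrices undo the degradation. When the independence assumption is dropped, the same computation gives a necessary and sufficient condition for success. An example shows that this assumption cannot be weakened to trivial intersection of the column spaces.

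## 1 Introduction

Image fusion seeks a high-resolution image (HRI) from a hyperspectral image (HI), which has few pixels, and a multispectral image (MI), which has few bands [1]. Low-rank tensor models make exact recovery possible under suitable rank conditions. This was shown for the canonical polyadic decomposition in [2] and for the Tucker decomposition in [3].

Borsoi, Prévost, Usevich, Brie, Bermudez and Richard [4, 5] allowed the scene to change between the two acquisitions, modeling the change by a second Tucker tensor. They introduced the algebraic algorithm CT-STAR and gave conditions under which it returns the HRI from noiseless data. This result is Theorem 1 of [4], and is proved as Theorem 2 of [5]. Other models of variability were later analyzed in [6, 7, 8].

To our knowledge, the argument in [5] is the only existing proof of this theorem. It proceeds by identifying the parameters of the model. The bases computed by the SVD are written as the true factors times unknown invertible matrices. The factors of the HRI are then separated from those of the variability. Finally, the core tensor is recovered and the HRI is reassembled.

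We propose a proof that needs none of these stages. It rests on one observation: the equation that CT-STAR solves for the core tensor is just the expansion of the HI in its own singular vectors. Applying two matrices to this equation gives the output in closed form, and the theorem follows. The independence hypothesis is stated in words in [4, 5] and has two possible readings. We prove the theorem when it means that the degraded factor columns are jointly independent, and show that the statement is false under the weaker reading. Assuming only noiseless data and the rank conditions, we also determine exactly when CT-STAR succeeds.

The two matrices have the form $\boldsymbol{U}(\boldsymbol{P}\boldsymbol{U})^\dagger$, which is the classical consistent reconstruction operator of sampling theory [9]. Consistent reconstruction with a singular $\boldsymbol{P}\boldsymbol{U}$ is studied in [10]. Mode-by-mode reconstruction of Tucker tensors by operators of this kind appears in [11, Theorem III.1] and in [12]. Our contribution is to show that CT-STAR reduces to such a reconstruction.

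**Notation:** We keep the symbols of [4]. The mode-$k$ fibers of a tensor $\mathcal{X}$ are the columns of its matricization $\boldsymbol{X}_{(k)}$. The product $\mathcal{X}\times_k\boldsymbol{B}$ applies $\boldsymbol{B}$ to each of them, and replaces the fibers of any other mode by linear combinations of those fibers. Products in different modes commute, and $\mathcal{X}\times_k\boldsymbol{A}\times_k\boldsymbol{B}=\mathcal{X}\times_k(\boldsymbol{B}\boldsymbol{A})$. We abbreviate $\mathcal{X}\times_1\boldsymbol{B}_1\times_2\boldsymbol{B}_2\times_3\boldsymbol{B}_3$ to $[\![\mathcal{X};\boldsymbol{B}_1,\boldsymbol{B}_2,\boldsymbol{B}_3]\!]$.

The matrix $\mathrm{tSVD}_K(\boldsymbol{A})$ holds $K$ leading left singular vectors of $\boldsymbol{A}$. When $K=\operatorname{rank}\boldsymbol{A}$, they form an orthonormal basis of the column space $\operatorname{span}\boldsymbol{A}$. We write $\boldsymbol{A}^\dagger$ for the Moore–Penrose inverse, so $\boldsymbol{A}\boldsymbol{A}^\dagger$ and $\boldsymbol{A}^\dagger\boldsymbol{A}$ are the orthogonal projectors onto $\operatorname{span}\boldsymbol{A}$ and $(\ker\boldsymbol{A})^\perp$. Throughout, $i$ ranges over $\{1,2\}$ and $k$ over $\{1,2,3\}$.

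## 2 Imaging model and algorithm

The unknowns are the HRI $\mathcal{Z}_h$ and the variability tensor $\Psi$, both in $\mathbb{R}^{M_1\times M_2\times L_h}$. The degradation matrices $\boldsymbol{P}_i\in\mathbb{R}^{N_i\times M_i}$ and $\boldsymbol{P}_3\in\mathbb{R}^{L_m\times L_h}$ are known, with $N_i<M_i$ and $L_m<L_h$. Without noise, the HI and the MI are [4]:

$$\mathcal{Y}_h=\mathcal{Z}_h\times_1\boldsymbol{P}_1\times_2\boldsymbol{P}_2\,,\tag{1}$$

$$\mathcal{Y}_m=(\mathcal{Z}_h+\Psi)\times_3\boldsymbol{P}_3\,.\tag{2}$$

Let $(K_{Z,1},K_{Z,2},K_{Z,3})$ and $(K_{\Psi,1},K_{\Psi,2},K_{\Psi,3})$ be the multilinear ranks of $\mathcal{Z}_h$ and $\Psi$, and write

$$\mathcal{Z}_h=[\![\mathcal{G}_Z;\boldsymbol{B}_{Z,1},\boldsymbol{B}_{Z,2},\boldsymbol{B}_{Z,3}]\!]\,,\qquad \Psi=[\![\mathcal{G}_\Psi;\boldsymbol{B}_{\Psi,1},\boldsymbol{B}_{\Psi,2},\boldsymbol{B}_{\Psi,3}]\!]\,,\tag{3}$$

where $\boldsymbol{B}_{Z,k}$ has $K_{Z,k}$ columns and $\boldsymbol{B}_{\Psi,k}$ has $K_{\Psi,k}$ columns. Substituting (3) into (1)–(2) gives the coupled Tucker decompositions in [4, Eq. (12)]. We will work with the subspaces

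$$S_i=\operatorname{span}\,[\boldsymbol{B}_{Z,i}\ \ \boldsymbol{B}_{\Psi,i}]\subseteq\mathbb{R}^{M_i}\,.\tag{4}$$

Alg. 1 restates CT-STAR. We name all three SVDs of the HI in line 2, and write the linear system in line 6 in tensor form instead of vectorizing it.

> **Algorithm 1: CT-STAR [4, 5]**
>
> **Input:** $\mathcal{Y}_h$, $\mathcal{Y}_m$ and the ranks $K_{Z,k}$, $K_{\Psi,k}$.
>
> 1. Verify that $K_{Z,i}+K_{\Psi,i}\leqslant N_i$.
> 2. $\widehat{\boldsymbol{C}}_{h,k}=\mathrm{tSVD}_{K_{Z,k}}(\boldsymbol{Y}_{h(k)})$.
> 3. $\widehat{\boldsymbol{C}}_{m,i}=\mathrm{tSVD}_{K_{Z,i}+K_{\Psi,i}}(\boldsymbol{Y}_{m(i)})$.
> 4. $\widetilde{\boldsymbol{Q}}_i=(\boldsymbol{P}_i\widehat{\boldsymbol{C}}_{m,i})^\dagger\,\widehat{\boldsymbol{C}}_{h,i}$.
> 5. $\widetilde{\boldsymbol{C}}_{m,i}=\widehat{\boldsymbol{C}}_{m,i}\widetilde{\boldsymbol{Q}}_i$.
> 6. Solve $\mathcal{Y}_h=[\![\widehat{\mathcal{G}}_Z;\boldsymbol{P}_1\widetilde{\boldsymbol{C}}_{m,1},\boldsymbol{P}_2\widetilde{\boldsymbol{C}}_{m,2},\widehat{\boldsymbol{C}}_{h,3}]\!]$ for $\widehat{\mathcal{G}}_Z$.
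> 7. $\widehat{\mathcal{Z}}_h=[\![\widehat{\mathcal{G}}_Z;\widetilde{\boldsymbol{C}}_{m,1},\widetilde{\boldsymbol{C}}_{m,2},\widehat{\boldsymbol{C}}_{h,3}]\!]$.
> 8. Return $\widehat{\mathcal{Z}}_h$ and $\mathcal{Y}_m-\widehat{\mathcal{Z}}_h\times_3\boldsymbol{P}_3$.

## 3 Proposed proof

### 3.1 Exact recovery

**Theorem 1** ([4, Theorem 1]). *Consider the noiseless model (1)–(3), and assume that*

$$\operatorname{rank}(\boldsymbol{P}_i\boldsymbol{B}_{Z,i})=K_{Z,i}\,,\qquad \operatorname{rank}(\boldsymbol{P}_i\boldsymbol{B}_{\Psi,i})\leqslant K_{\Psi,i}\,,\tag{5}$$

$$\operatorname{rank}(\boldsymbol{Y}_{h(k)})=K_{Z,k}\,,\tag{6}$$

$$\operatorname{rank}(\boldsymbol{Y}_{m(i)})=K_{Z,i}+K_{\Psi,i}\leqslant N_i\,,\tag{7}$$

$$\text{the columns of }[\boldsymbol{P}_i\boldsymbol{B}_{Z,i}\ \ \boldsymbol{P}_i\boldsymbol{B}_{\Psi,i}]\text{ are linearly independent,}\tag{8}$$

*for $i\in\{1,2\}$ and $k\in\{1,2,3\}$. Then CT-STAR returns $\widehat{\mathcal{Z}}_h=\mathcal{Z}_h$.*

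*Proof.* Put $\boldsymbol{A}_i=\boldsymbol{P}_i\widehat{\boldsymbol{C}}_{m,i}$ and $\boldsymbol{R}_i=\widehat{\boldsymbol{C}}_{m,i}\boldsymbol{A}_i^\dagger$, so that lines 4–5 read $\widetilde{\boldsymbol{C}}_{m,i}=\boldsymbol{R}_i\widehat{\boldsymbol{C}}_{h,i}$.

The space $S_i$ contains the mode-$i$ fibers of $\mathcal{Z}_h$ and of $\mathcal{Y}_m$, and its dimension is at most $K_{Z,i}+K_{\Psi,i}$. So, by (7), line 1 succeeds and $\widehat{\boldsymbol{C}}_{m,i}$ is a basis of $S_i$. By (1), the mode-$i$ fibers of $\mathcal{Y}_h$ lie in $\boldsymbol{P}_iS_i=\operatorname{span}\boldsymbol{A}_i$, and by (6) so do the columns of $\widehat{\boldsymbol{C}}_{h,i}$. Hence $\boldsymbol{P}_i\widetilde{\boldsymbol{C}}_{m,i}=\boldsymbol{A}_i\boldsymbol{A}_i^\dagger\widehat{\boldsymbol{C}}_{h,i}=\widehat{\boldsymbol{C}}_{h,i}$, and line 6 becomes

$$\mathcal{Y}_h=[\![\widehat{\mathcal{G}}_Z;\widehat{\boldsymbol{C}}_{h,1},\widehat{\boldsymbol{C}}_{h,2},\widehat{\boldsymbol{C}}_{h,3}]\!]\,.\tag{9}$$

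The tensor $[\![\mathcal{Y}_h;\widehat{\boldsymbol{C}}_{h,1}^\top,\widehat{\boldsymbol{C}}_{h,2}^\top,\widehat{\boldsymbol{C}}_{h,3}^\top]\!]$ solves this equation, since by (6) the projector $\widehat{\boldsymbol{C}}_{h,k}\widehat{\boldsymbol{C}}_{h,k}^\top$ fixes the mode-$k$ fibers of $\mathcal{Y}_h$. For any solution, applying $\times_1\boldsymbol{R}_1\times_2\boldsymbol{R}_2$ turns the right-hand side of (9) into line 7. Therefore

$$\boxed{\;\widehat{\mathcal{Z}}_h=\mathcal{Y}_h\times_1\boldsymbol{R}_1\times_2\boldsymbol{R}_2=\mathcal{Z}_h\times_1(\boldsymbol{R}_1\boldsymbol{P}_1)\times_2(\boldsymbol{R}_2\boldsymbol{P}_2)\,.\;}\tag{10}$$

By (8), $\boldsymbol{P}_i$ is injective on $S_i$, so $\boldsymbol{A}_i^\dagger\boldsymbol{A}_i=\boldsymbol{I}$ and $\boldsymbol{R}_i\boldsymbol{P}_i\widehat{\boldsymbol{C}}_{m,i}=\widehat{\boldsymbol{C}}_{m,i}$. Thus $\boldsymbol{R}_i\boldsymbol{P}_i$ fixes every vector of $S_i$, including the mode-$i$ fibers of $\mathcal{Z}_h$, and (10) gives $\widehat{\mathcal{Z}}_h=\mathcal{Z}_h$. ∎

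By (2), the second output of the algorithm is then $\Psi\times_3\boldsymbol{P}_3$.

The proof explains why the factors of $\mathcal{Z}_h$ need not be separated from those of $\Psi$. To undo $\boldsymbol{P}_i$, it is enough to know some subspace that contains the fibers of $\mathcal{Z}_h$ and on which $\boldsymbol{P}_i$ is injective. The MI supplies one, and the variability merely enlarges it. The core tensor and the three SVDs of the HI cancel out of (10), so they never have to be compared with the true parameters.

**The independence hypothesis.** In [4, 5], condition (8) is phrased as the independence of all columns of $\boldsymbol{P}_i\boldsymbol{B}_{Z,i}$ from those of $\boldsymbol{P}_i\boldsymbol{B}_{\Psi,i}$. Given (7), the reading (8) is exactly what makes the pseudoinverse in line 4 a left inverse, in agreement with the notation of [5, Sec. II-A]. The inequality in (5) could also suggest the weaker reading

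$$\operatorname{span}(\boldsymbol{P}_i\boldsymbol{B}_{Z,i})\cap\operatorname{span}(\boldsymbol{P}_i\boldsymbol{B}_{\Psi,i})=\{\boldsymbol{0}\}\,.\tag{11}$$

The two readings coincide when equality holds in (5). Otherwise the conclusion can fail under (11), as Section 4 shows. The next result identifies every instance in which it holds.

### 3.2 Rank-deficient case

Formula (10) was derived from (6) and (7) alone. It therefore also describes the output when $\boldsymbol{P}_i$ annihilates part of $S_i$.

**Theorem 2.** *Consider the noiseless model (1)–(3), assume (6) and (7), and let $T_i=S_i\cap\ker\boldsymbol{P}_i$. Then CT-STAR returns $\mathcal{Z}_h$ if and only if*

$$\operatorname{span}\boldsymbol{B}_{Z,i}\perp T_i\,,\qquad i\in\{1,2\}\,.\tag{12}$$

*Proof.* The matrix $\widehat{\boldsymbol{C}}_{m,i}$ defines an isometry onto $S_i$ that carries $\ker\boldsymbol{A}_i$ onto $T_i$. Since $\boldsymbol{R}_i\boldsymbol{P}_i\widehat{\boldsymbol{C}}_{m,i}=\widehat{\boldsymbol{C}}_{m,i}\boldsymbol{A}_i^\dagger\boldsymbol{A}_i$, the matrix $\boldsymbol{R}_i\boldsymbol{P}_i$ acts on $S_i$ as the orthogonal projector onto $S_i\cap T_i^\perp$.

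If (12) holds, this projector fixes the mode-$i$ fibers of $\mathcal{Z}_h$, and (10) gives $\widehat{\mathcal{Z}}_h=\mathcal{Z}_h$. Conversely, (10) shows that the mode-$i$ fibers of $\widehat{\mathcal{Z}}_h$ always lie in $T_i^\perp$. Those of $\mathcal{Z}_h$ span the column space of $\boldsymbol{B}_{Z,i}$, because $\mathcal{Z}_h$ has mode-$i$ rank $K_{Z,i}$. So $\widehat{\mathcal{Z}}_h=\mathcal{Z}_h$ implies (12). ∎

Theorem 1 is the case $T_1=T_2=\{\boldsymbol{0}\}$.

## 4 A counterexample to the weaker reading

We show that if (8) is replaced by (11), no algorithm can recover every HRI that satisfies the hypotheses. Take $M_i=4$, $N_i=3$, $L_h=2$ and $L_m=1$, with $\boldsymbol{P}_1=\boldsymbol{P}_2=[\boldsymbol{I}_3\ \ \boldsymbol{0}]$ and $\boldsymbol{P}_3=[1\ \ 0]$. Let $\boldsymbol{e}_j$ and $\boldsymbol{f}_j$ be the standard basis vectors of $\mathbb{R}^4$ and $\mathbb{R}^3$.

For $t\in\mathbb{R}$, put $\boldsymbol{v}_t=\boldsymbol{e}_2-t\boldsymbol{e}_1$. Let $\mathcal{Z}_h$ and $\Psi$ each have two identical bands, equal respectively to

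$$(\boldsymbol{e}_1+t\boldsymbol{e}_4)\boldsymbol{e}_1^\top\qquad\text{and}\qquad \boldsymbol{e}_2\boldsymbol{e}_4^\top+\boldsymbol{e}_4\boldsymbol{v}_t^\top\,.\tag{13}$$

Their multilinear ranks are $(1,1,1)$ and $(2,2,1)$. Table 1 lists spatial factors and shows that (5) and (11) hold for every $t$.

Table 1: Spatial factors of the example

| Mode $i$ | $\boldsymbol{B}_{Z,i}$ | $\boldsymbol{B}_{\Psi,i}$ | $\boldsymbol{P}_i\boldsymbol{B}_{Z,i}$ | $\boldsymbol{P}_i\boldsymbol{B}_{\Psi,i}$ |
|---|---|---|---|---|
| 1 | $\boldsymbol{e}_1+t\boldsymbol{e}_4$ | $[\boldsymbol{e}_2,\ \boldsymbol{e}_2+\boldsymbol{e}_4]$ | $\boldsymbol{f}_1$ | $[\boldsymbol{f}_2,\ \boldsymbol{f}_2]$ |
| 2 | $\boldsymbol{e}_1$ | $[\boldsymbol{v}_t,\ \boldsymbol{v}_t+\boldsymbol{e}_4]$ | $\boldsymbol{f}_1$ | $[\boldsymbol{f}_2-t\boldsymbol{f}_1,\ \boldsymbol{f}_2-t\boldsymbol{f}_1]$ |

Both bands of the HI equal $\boldsymbol{f}_1\boldsymbol{f}_1^\top$, so (6) holds. The single band of the MI is $\boldsymbol{e}_1\boldsymbol{e}_1^\top+\boldsymbol{e}_2\boldsymbol{e}_4^\top+\boldsymbol{e}_4\boldsymbol{e}_2^\top$. Its rank is $3=1+2=N_i$, so (7) holds.

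The observations and the ranks do not depend on $t$, whereas $\mathcal{Z}_h$ does. The data therefore do not determine the HRI. Here $T_i=\operatorname{span}\boldsymbol{e}_4$, and Theorem 2 shows that CT-STAR is correct only for $t=0$.

## 5 Conclusions

For noiseless data satisfying the rank conditions (6)–(7), CT-STAR amounts to multiplying the HI by one matrix in each spatial mode. When the degraded spatial factors are jointly independent, these matrices invert the degradation on subspaces containing the fibers of the HRI. This proves the recovery theorem of [4, 5] without identifying any Tucker parameter. Without joint independence, CT-STAR succeeds exactly under the orthogonality condition (12), and trivial intersection of the degraded column spaces is not sufficient.
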